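\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\G}{\mathcal{R}}
\newcommand{\Fam}{\mathcal{D}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\CM}{\mathrm{CM}}

\title{Improved Asymptotic Bounds on the Rate of Locally Repairable Codes via Channels on Repair Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asymptotic upper bound is derived on the rate of locally repairable codes whose repair groups are disjoint and whose recovery functions are arbitrary. It is compared with the bounds of Roth, which also assume linear recovery and which take as input a bound on codes without locality. For every alphabet size $q$, every locality, and every relative distance in $(0,1-1/q)$, the new bound is strictly smaller, even when that input is optimized over all classical--quantum channel bounds (for $q=2$ these include the MRRW bounds). When repair groups may overlap, the rate is at most the larger of the new bound and the Cadambe--Mazumdar bound, with the same input, for a locality smaller by one. For binary codes with locality $3$ and relative distance $0.3$, Roth's value $0.2391$ drops to $0.2298$ for disjoint groups, and to $0.2370$ with no assumption on the groups.
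\end{abstract}

\section{Introduction}
\label{sec:intro}

Throughout, $F$ is an Abelian group of size $q\ge2$, such as a finite field, and $\theta=(q-1)/q$. Logarithms and entropies are to base $q$. We write $[N]=\{1,\dots,N\}$, and $\wt(\cdot)$ and $\dist(\cdot,\cdot)$ stand for Hamming weight and distance. For $S\subseteq[N]$, the projections on $S$ of a word $x\in F^N$ and of a code $C\subseteq F^N$ are $x_S$ and $C_S$.

Fix an integer $n\ge2$. A code $C\subseteq F^N$ is a \emph{locally repairable code} (LRC) with locality $n-1$ if each $j\in[N]$ belongs to a \emph{repair group} $\G_j\subseteq[N]$, of size at most $n$, such that on $C$ the entry $x_j$ is a function of $x_{\G_j\setminus\{j\}}$ \cite{GHSY,PD}. We use the terminology of Roth~\cite{Roth}. The code is \emph{linearly recoverable} if these functions are linear, and \emph{all-disjoint} if the distinct repair groups partition $[N]$. A sequence of codes $C_i$ with lengths $N_i\to\infty$ and minimum distances $d_i$ has rate $R=\limsup(\log|C_i|)/N_i$ and relative distance $\liminf d_i/N_i$. It is a \emph{$(\delta,n)$-LRC sequence} if its relative distance is at least $\delta$ and each $C_i$ has locality $n-1$. The supremum of the rates at relative distance $\delta$, with no locality requirement, is $R_\opt(\delta)$. The same quantity for codes of constant relative weight $\omega$ is $R_\opt(\delta,\omega)$.

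For $z\in(0,1]$ and $\kappa\ge0$, let
\[
\rho=\frac{1-z}{1+(q-1)z},\qquad
\Phi_\kappa(z)=1-\log\bigl(1+(q-1)z\bigr)-\kappa\log\bigl(1+(q-1)\rho^n\bigr),
\]
and set
\begin{equation}
\label{eq:R0}
R_0(\omega,n)=\sup_{z\in(0,1]}\bigl\{\omega\log z+\Phi_{1/n}(z)\bigr\}.
\end{equation}
On $[0,\theta]$ this function is continuous and convex, and it decreases strictly from $(n-1)/n$ to $0$ \cite[Section~II]{Roth}. The Gilbert--Varshamov argument, applied in a product of parity codes, gives all-disjoint $(\delta,n)$-LRC sequences of rate at least $R_0(\delta,n)$ \cite{CM,TBF}. In the other direction, Cadambe and Mazumdar~\cite{CM} proved that every $(\delta,n)$-LRC sequence satisfies
\begin{equation}
\label{eq:CM}
R\le\inf_{\tau\in[0,1-\delta]}\Bigl\{\tau\cdot\frac{n-1}{n}+(1-\tau)R_\opt\Bigl(\frac{\delta}{1-\tau}\Bigr)\Bigr\};
\end{equation}
see \cite{ABHMT,WZL} for refinements. For all-disjoint linearly recoverable sequences, Roth~\cite[Theorem~2]{Roth} showed that
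\begin{equation}
\label{eq:Roth}
R\le\min_{\omega\in[\delta/2,\theta]}\bigl\{R_0(\omega,n)+R_\opt(\delta,\omega)\bigr\}.
\end{equation}
He also showed that every chord joining a valid bound for these sequences to the sphere-packing curve $\delta\mapsto R_0(\delta/2,n)$ is again a valid bound \cite[Theorem~1]{Roth}. To our knowledge, these are the best published asymptotic results in that setting.

To evaluate \eqref{eq:CM} or \eqref{eq:Roth} one needs upper bounds on $R_\opt$. The curves in~\cite{Roth} use the MRRW bounds~\cite{MRRW}. These have since been improved by OpenAI~\cite{OAI} and by Alrabiah and Guruswami~\cite{AG}; see also \cite{Barg,GJL}. The method of~\cite{AG} attaches a bound to each classical--quantum channel, and such bounds for constant-composition codes are studied in~\cite{ABCR}. We will compare our results with the optimum of this entire family, which we now define.

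A \emph{channel} $W$ assigns to each $x\in F^s$ a density matrix $W_x$ on a finite-dimensional space. If the input $X$ has distribution $P$ and $B$ is the output, the Holevo information is
\[
I(P,W)=I(X;B)=\mathsf S\Bigl(\sum_xP(x)W_x\Bigr)-\sum_xP(x)\,\mathsf S(W_x),
\]
where $\mathsf S$ is the von Neumann entropy. For a random variable $A$, let $\sigma_a$ be the state of $B$ given $A=a$, multiplied by $\Prob\{A=a\}$, and let $\sigma=\sum_a\sigma_a$. The \emph{pretty good measurement} (PGM) for $A$ has the elements $\sigma^{-1/2}\sigma_a\sigma^{-1/2}$ on the support of $\sigma$. Its error probability is
\[
\err(A|B)=1-\sum_a\Tr\bigl(\sigma_a\sigma^{-1/2}\sigma_a\sigma^{-1/2}\bigr).
\]
For $\delta\ge0$, define
\begin{equation}
\label{eq:Psi}
\Delta(P,W)=\sum_{i\in[s]}\err(X_i|B),\qquad
\Psi(\delta,P)=\frac1s\inf\bigl\{I(P,W):\Delta(P,W)\le s\delta\bigr\}.
\end{equation}
Let $\pi_\omega$ be the distribution on $F$ with mass $1-\omega$ at $0$ and mass $\omega/(q-1)$ at every other symbol. The best channel bounds on $R_\opt(\delta,\omega)$ and $R_\opt(\delta)$ are
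\[
U(\delta,\omega)=\Psi(\delta,\pi_\omega)\qquad\text{and}\qquad U(\delta)=U(\delta,\theta).
\]
For $q=2$, the function $U(\delta)$ is at most both MRRW bounds and all the channel bounds of \cite{AG,GJL}, and $U(\delta,\omega)$ is at most the constant-weight bound of~\cite{MRRW} (Remark~\ref{rem:LP}). Substituting $U$ in \eqref{eq:CM} and \eqref{eq:Roth}, and allowing a real $m\ge1$ in the former, gives
\begin{align*}
R_\CM(\delta,m)&=\inf_{\tau\in[0,1-\delta]}\Bigl\{\tau\Bigl(1-\frac1m\Bigr)+(1-\tau)U\Bigl(\frac{\delta}{1-\tau}\Bigr)\Bigr\},\\
R_2(\delta,n)&=\inf_{\omega\in[0,\theta]}\bigl\{R_0(\omega,n)+U(\delta,\omega)\bigr\}.
\end{align*}
Let $\delta\mapsto R_{1,2}(\delta,n)$ be the lower convex envelope of $\delta\mapsto R_2(\delta,n)$ on $[0,\theta]$. A constant channel shows that $U(\delta,\delta/2)=0$, so $R_2(\delta,n)\le\min\{R_0(\delta/2,n),U(\delta)\}$. Hence, no combination of \eqref{eq:CM} and Roth's two theorems goes below $R_{1,2}(\delta,n)$ when it is evaluated with channel bounds.

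Our bound comes from channels whose input is a whole repair group, or several overlapping ones. A \emph{chain} of a code $D\subseteq F^s$ is a list of pairs $(S_1,p_1),\dots,(S_k,p_k)$ such that
\[
p_j\in S_j\subseteq[s],\qquad |S_j|\le n,\qquad p_j\notin S_1\cup\dots\cup S_{j-1},
\]
and on $D$ the entry $x_{p_j}$ is a function of $x_{S_j\setminus\{p_j\}}$. We call $D$ a \emph{cluster} if it has a chain of $k\ge1$ pairs with $s\le k(n-1)+1$. Define
\[
R_*(\delta,n)=\sup\bigl\{\Psi(\delta,P):P\text{ is supported on a cluster}\bigr\}.
\]
The first two theorems together strengthen Theorems~1 and~2 of~\cite{Roth}.

\begin{theorem}
\label{thm:bound}
For $\delta\in(0,\theta)$, every all-disjoint $(\delta,n)$-LRC sequence over $F$, with arbitrary recovery functions, has rate at most $R_*(\delta,n)$.
\end{theorem}

\begin{theorem}
\label{thm:strict}
For all $q\ge2$, $n\ge2$, and $\delta\in(0,\theta)$,
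\[
R_*(\delta,n)<R_{1,2}(\delta,n).
\]
\end{theorem}

The third theorem allows the repair groups to overlap.

\begin{theorem}
\label{thm:general}
For $\delta\in(0,\theta)$, every $(\delta,n)$-LRC sequence over $F$ has rate at most
\[
\max\bigl\{R_*(\delta,n),\,R_\CM(\delta,n-1)\bigr\}.
\]
The maximum equals $R_*(\delta,n)$ whenever
\begin{equation}
\label{eq:condition}
\frac{n-2}{n-1}\Bigl(1-\frac\delta\theta\Bigr)\le R_0(\delta,n).
\end{equation}
Condition \eqref{eq:condition} holds if $n=2$, if $\delta$ is small enough in terms of $q$ and $n$, or if $\delta\le1-n(n-1)\log_q3$.
\end{theorem}

Table~\ref{tab:main} gives explicit values for the parameters tabulated in~\cite{Roth}. In each row, the new bound for unrestricted LRCs is already below the earlier bound for all-disjoint linearly recoverable ones.

\begin{table}[ht]
\centering
\caption{Upper bounds for $q=2$ and $n=4$. The earlier values are taken from~\cite{Roth} and use the MRRW bounds.}
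\label{tab:main}
\medskip
\begin{tabular}{c|cc|ccc}
\hline\hline
&\multicolumn{2}{c|}{Disjoint groups}&\multicolumn{3}{c}{Arbitrary groups}\\
Recovery&linear&any&any&linear&any\\
Source&\cite{Roth}&Section~\ref{sec:binary}&\cite{CM}&\cite{Roth}&Section~\ref{sec:general}\\
\hline
$\delta=0.07$&0.6079&\textbf{0.6066}&0.6317&0.6079&\textbf{0.6066}\\
$\delta=0.10$&0.5576&\textbf{0.5551}&0.5809&0.5643&\textbf{0.5552}\\
$\delta=0.15$&0.4781&\textbf{0.4730}&0.4964&0.4830&\textbf{0.4757}\\
$\delta=0.30$&0.2391&\textbf{0.2298}&0.2427&0.2391&\textbf{0.2370}\\
\hline\hline
\end{tabular}
\end{table}

\begin{remark}
The gap in Theorem~\ref{thm:strict} comes from a compactness argument, and we have no formula for it. We have not determined whether every representation-theoretic bound in \cite{OAI,GJL} is matched by a channel. However, Theorem~\ref{thm:blackbox} below removes linear recoverability from \eqref{eq:Roth} whichever bound on $R_\opt$ is used. We do not know whether the second term in Theorem~\ref{thm:general} can always be omitted.
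\end{remark}

Several of our ingredients are borrowed. The passage from channels to rate bounds and the masking operation are due to Alrabiah and Guruswami~\cite{AG}, who also combined the pure-state channel with sparse parity checks to bound binary LDPC codes. Packing inside the space cut out by the local constraints is the approach of \cite{WZL,Roth}. Repair groups are treated as single units in the linear programs of~\cite{ABHMT}, and in Roth's reduction of the case $q=2$, $n=3$ to quaternary codes \cite[Section~V]{Roth}. The main new steps are an extremal property of the parity code among all clusters, the analysis of when it holds with equality, and the decompositions of overlapping repair groups.

Section~\ref{sec:tools} collects the tools concerning channels, and Section~\ref{sec:covering} proves the extremal property. Theorems~\ref{thm:bound} and~\ref{thm:strict} are proved in Section~\ref{sec:proofs}. Section~\ref{sec:binary} treats the case $q=2$, $n=4$, and Section~\ref{sec:general} deals with overlapping groups.

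\section{Channel tools}
\label{sec:tools}

We use standard facts about quantum entropy and the relative entropy $\KL(\cdot\|\cdot)$, for which see~\cite{Wilde}. We also need four properties of the PGM; compare \cite[Section~2.2]{AG}.
\begin{itemize}
\item[E1)] Applying a quantum operation to $B$, such as discarding a subsystem, cannot decrease $\err(A|B)$. This is the data-processing inequality for the sandwiched R\'enyi divergence of order~$2$ \cite{Beigi}, applied to $\bigoplus_a\sigma_a$ and $\bigoplus_a\sigma$.
\item[E2)] If $Y$ is classical, then $\err(A|YB)$ is the average over $y$ of $\err(A|B)$ conditioned on $Y=y$. It does not change when $A$ is relabeled by a bijection that depends on $Y$.
\item[E3)] If $\hat X$ is the outcome of the PGM for the word $X$, then $\Prob\{\hat X_i\ne X_i\}=\err(X_i|B)$.
\item[E4)] The quantity $\err(A|B)$ is upper semicontinuous in $(\sigma_a)_a$.
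\end{itemize}
Properties (E2) and (E3) follow directly from the definition. For (E4), expand in an eigenbasis of $\sigma$. This shows that $1-\err(A|B)$ is the supremum over $t>0$ of the continuous functions $\sum_a\Tr(\sigma_a(\sigma+tI)^{-1/2}\sigma_a(\sigma+tI)^{-1/2})$. By (E1) and (E2), the map $P\mapsto\Delta(P,W)$ is concave.

\begin{lemma}
\label{lem:basic}
Let $P$ be a distribution on $F^s$. The function $\delta\mapsto\Psi(\delta,P)$ is convex and nonincreasing, takes values in $[0,H(P)/s]$, vanishes for $\delta\ge\theta$, and is $(1/\delta_0)$-Lipschitz on $[\delta_0,\infty)$ for each $\delta_0>0$. For $\delta>0$, the function $P\mapsto\Psi(\delta,P)$ is lower semicontinuous.
\end{lemma}

\begin{proof}
The noiseless channel has $\Delta=0$ and $I=H(P)$, and a constant channel has $\Delta\le s\theta$ and $I=0$. Choosing one of two channels at random, and adding the choice to the output, averages both $I$ and $\Delta$. This proves convexity, and the Lipschitz bound follows since $0\le\Psi\le1$.

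Both $I$ and $\Delta$ are nonnegative and concave in $P$. Hence $P'\ge(1-\eta)P$ implies $\Psi(\delta,P')\ge(1-\eta)\Psi(\delta/(1-\eta),P)$. When $P'\to P$, we may let $\eta\to0$.
\end{proof}

The next proposition is the criterion of~\cite{AG}, applied to blocks of coordinates. Its proof is given in the appendix. Products of codes are always understood up to a permutation of the coordinates.

\begin{proposition}
\label{prop:block}
Let $\Fam$ be a finite list of codes $D\subseteq F^{s_D}$, each with a number $\delta_D\ge0$. Let $u_D$ be the supremum of $\Psi(\delta_D,P)$ over the distributions $P$ on $D$, and fix $\eta>0$. Suppose that a code $C$ of length at most $N$ lies in a product containing $\ell_D$ copies of each $D$, and that its distinct words are at distance at least $\sum_D\ell_Ds_D\delta_D+\eta N$. Then, uniformly as $N\to\infty$,
\[
\log|C|\le\sum_D\ell_Ds_Du_D+o(N).
\]
\end{proposition}

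We now give three ways of constructing channels.

\begin{lemma}
\label{lem:pure}
Let $M$ be a real positive semidefinite matrix indexed by a subset of $F^s$, with $\Tr M^2=1$, and let $P(x)=(M^2)_{xx}$. If $\sum_{x,y}M_{xy}^2\,\dist(x,y)\le s\delta$, where $M_{xy}^2$ is the square of an entry, then $\Psi(\delta,P)\le\mathsf S(M^2)/s$.
\end{lemma}

\begin{proof}
Let $W_x$ be the pure state spanned by column $x$ of $M$. The average output is $M^2$, so $I(P,W)=\mathsf S(M^2)$. On the range of $M$, the PGM is the measurement in the standard basis. Thus $\Prob\{X=x,\hat X=y\}=M_{xy}^2$, and (E3) applies.
\end{proof}

\begin{remark}
\label{rem:LP}
Let $q=2$ and $0\le\xi\le\omega\le1/2$, and let $M^2$ have diagonal $\pi_\omega$ and eigenvalues $1-\xi$ and $\xi$. With $h$ the binary entropy function, Lemma~\ref{lem:pure} gives
\[
U(\delta,\omega)\le h(\xi)\qquad\text{for}\qquad
\delta\ge2\cdot\frac{\omega(1-\omega)-\xi(1-\xi)}{1+2\sqrt{\xi(1-\xi)}} .
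\]
This is the constant-weight bound of~\cite{MRRW}. In particular, $U(\delta)\le h\bigl(\frac12-\sqrt{\delta(1-\delta)}\bigr)$.

For general $q$, let $\Pi$ project on the constant vectors, and take $M=\sqrt{1-t^2}\,\Pi+t(I-\Pi)/\sqrt{q-1}$. Then $P$ is uniform, $\mathsf S(M^2)=o(t)$, and the sum in Lemma~\ref{lem:pure} is $\theta-2t\sqrt{q-1}/q+O(t^2)$. Therefore
\begin{equation}
\label{eq:flat}
U(\delta)=o(\theta-\delta)\qquad\text{as }\delta\uparrow\theta.
\end{equation}
\end{remark}

\begin{lemma}
\label{lem:mask}
If $P$ and $P'$ are distributions on a subgroup $\mathsf A$ of $F^s$, then
\[
\Psi(\delta,P)\le\frac{\log|\mathsf A|-H(P')}{s}+\Psi(\delta,P').
\]
\end{lemma}

\begin{proof}
Let $W$ be a channel. Draw $E$ from $P'$, independently of $X$, and output $Y=X-E$ together with a system $B$ in the state $W_E$. By (E2) and (E1), $\err(X_i|YB)=\err(E_i|YB)\le\err(E_i|B)$. Moreover,
\[
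I(X;YB)=H(Y)-H(E)+I(E;B|Y)\le\log|\mathsf A|-H(P')+I(P',W).\qedhere
\]
\end{proof}

For the third construction, fix $\omega\in(0,\theta]$ and write $\pi=\pi_\omega$. Let $\Gamma$ be the group of permutations of $F$ that preserve $\pi$. A channel $V$ on $F$ is \emph{symmetric} if each $g\in\Gamma$ has a unitary that conjugates $V_a$ to $V_{g(a)}$ for all $a$. Replacing $V_a$ by $|\Gamma|^{-1}\bigoplus_{g\in\Gamma}V_{g(a)}$ makes a channel symmetric without changing $I(\pi,V)$ or $\Delta(\pi,V)$.

For a symmetric $V$, let $T(a,b)$ be the probability that the PGM for the prior $\pi$ returns $b$ on the state $V_a$. The stochastic matrix $T$ commutes with $\Gamma$, and
\begin{equation}
\label{eq:T}
\pi T=\pi,\qquad \sum_a\pi(a)T(a,a)=1-\Delta(\pi,V).
\end{equation}

\begin{lemma}
\label{lem:product}
Let $V$ be symmetric with $\Delta(\pi,V)\le\delta$. Let $X,Y$ be random words in $F^s$ such that $X$ has distribution $P$ and $\E\,\dist(X,Y)=s\omega$. Denote by $P_y$ the distribution of $X-y$ given $Y=y$. Then
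\begin{equation}
\label{eq:product}
\Psi(\delta,P)\le I(\pi,V)+\frac1s\Bigl(I(X;Y)-\E\,\KL\bigl(P_YT^{\otimes s}\,\big\|\,\pi^{\otimes s}\bigr)\Bigr).
\end{equation}
In particular, $\Psi(\delta,P)\le U(\delta)$ for every $P$.
\end{lemma}

\begin{proof}
Put $E=X-Y$, and output $Y$ together with $B=B_1\cdots B_s$ in the state $\bigotimes_iV_{E_i}$. As before, $\err(X_i|YB)\le\err(E_i|B_i)$. Averaging the distributions of the $E_i$ over $i$ and over $\Gamma$ yields $\pi$. By symmetry and concavity, $\sum_i\err(E_i|B_i)\le s\Delta(\pi,V)\le s\delta$.

Let $\bar V=\sum_a\pi(a)V_a$, and let $\beta_y$ be the state of $B$ given $Y=y$. Then
\[
I(X;B|Y)=\sum_i\E\,\KL(V_{E_i}\|\bar V)-\E\,\KL(\beta_Y\|\bar V^{\otimes s}).
\]
The sum equals $sI(\pi,V)$, because $a\mapsto\KL(V_a\|\bar V)$ is $\Gamma$-invariant. Measuring each $B_i$ with the PGM for $\pi$ cannot increase relative entropy, so $\KL(\beta_y\|\bar V^{\otimes s})\ge\KL(P_yT^{\otimes s}\|\pi^{\otimes s})$. This proves \eqref{eq:product}. For the last claim, take $\omega=\theta$ and let $Y$ be uniform and independent of $X$.
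\end{proof}

\section{Asymptotic covering bound}
\label{sec:covering}

In~\cite{Roth}, the function $R_0$ is derived from the weight enumerator of a linear parity check. Here we derive it for arbitrary local constraints, which may also overlap.

Let $D\subseteq F^s$ have a chain $(S_j,p_j)_{j\in[k]}$. For $S\subseteq[s]$, let $k(S)$ be the number of indexes $j$ with $S_j\subseteq S$. The corresponding entries $x_{p_j}$ can be computed, in increasing order of $j$, from the remaining entries of $x_S$. Hence
\begin{equation}
\label{eq:count}
|D_S|\le q^{|S|-k(S)} .
\end{equation}

For $z\in(0,1]$, let $K$ be the matrix $(z^{\dist(x,y)})_{x,y\in D}$. When $z<1$ it is positive definite, being a principal submatrix of a tensor power of a positive definite $q\times q$ matrix. Let $S$ be a random subset of $[s]$ that contains each coordinate independently with probability $\rho$. We use the familiar expansion
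\begin{equation}
\label{eq:expand}
z^{\dist(x,y)}=\Bigl(\frac{1+(q-1)z}{q}\Bigr)^s\,\E\bigl\{q^{|S|}\,\mathbf 1[x_S=y_S]\bigr\},
\end{equation}
which can be verified one coordinate at a time.

\begin{lemma}
\label{lem:energy}
Let $Q$ minimize $Q^{\mathsf T}KQ$ over the distributions on $D$. Then, for every $x\in D$,
\begin{equation}
\label{eq:energy}
(KQ)(x)\ge Q^{\mathsf T}KQ\ge q^{-s\Phi_{k/s}(z)} .
\end{equation}
Suppose that $k=1$, $s=n$, $z<1$, and the second inequality is an equality. Then $Q$ is uniform on $D$, and $D$ is an MDS code: its projection on any $n-1$ coordinates is a bijection onto $F^{n-1}$.
\end{lemma}

\begin{proof}
The first inequality is the optimality condition for moving $Q$ toward the point mass at $x$.

Let $X,X'$ be independent with distribution $Q$. By the Cauchy--Schwarz inequality and \eqref{eq:count}, every fixed $S$ satisfies
\begin{equation}
\label{eq:collision}
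q^{|S|}\,\Prob\{X_S=X'_S\}\ge q^{k(S)}=\prod_{j\in[k]}\bigl(1+(q-1)\mathbf 1[S_j\subseteq S]\bigr).
\end{equation}
The expectation of the right-hand side over $S$ is
\[
\sum_{L\subseteq[k]}(q-1)^{|L|}\rho^{|\bigcup_{j\in L}S_j|}
\ge\sum_{L\subseteq[k]}\bigl((q-1)\rho^n\bigr)^{|L|}=\bigl(1+(q-1)\rho^n\bigr)^k .
\]
With \eqref{eq:expand}, this gives the second inequality.

In the case of equality we have $0<\rho<1$. Thus $S_1=[n]$, and \eqref{eq:collision} is an equality for every $S$. It follows that $X_S$ is uniform on $F^{n-1}$ whenever $|S|=n-1$. Since $|D|\le q^{n-1}$, both conclusions follow.
\end{proof}

The rate--distortion function of a distribution $P$ on $F^s$ is
\[
r_P(\omega)=\frac1s\min\bigl\{I(X;Y):X\sim P,\ \E\,\dist(X,Y)\le s\omega\bigr\}.
\]
It is convex and nonincreasing. For $\omega\le\theta$, the minimum is attained with $\E\,\dist(X,Y)=s\omega$. Indeed, mixing the channel $X\to Y$ with an independent uniform output moves the distortion toward $s\theta$ and does not increase $I(X;Y)$.

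\begin{proposition}
\label{prop:rd}
If $P$ is supported on a code $D\subseteq F^s$ with a chain of $k\ge\kappa s$ pairs, then for $\omega\in(0,\theta]$,
\begin{equation}
\label{eq:rd}
r_P(\omega)\le\max_{z\in(0,1]}\bigl\{\omega\log z+\Phi_\kappa(z)\bigr\}.
\end{equation}
The right-hand side is $R_0(\omega,n)$ when $\kappa=1/n$. It is strictly smaller when $\kappa>1/n$ and $\omega<\theta$.
\end{proposition}

\begin{proof}
Choose $z\in(0,1]$ such that $\log z$ is a subgradient of $r_P$ at $\omega$. With $Q$ as in Lemma~\ref{lem:energy}, define
\begin{equation}
\label{eq:test}
\Prob\{Y=y\mid X=x\}=\frac{Q(y)z^{\dist(x,y)}}{(KQ)(x)},\qquad x,y\in D .
\end{equation}
Let $Q'$ be the distribution of $Y$, and let $s\omega'=\E\,\dist(X,Y)$. Then
\begin{align}
r_P(\omega)&\le\frac1sI(X;Y)+(\omega-\omega')\log z\notag\\
&=\omega\log z-\frac1s\,\E\log(KQ)(X)-\frac1s\,\KL(Q'\|Q)
\le\omega\log z+\Phi_\kappa(z).\label{eq:chain}
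\end{align}
The maximum in \eqref{eq:rd} exists because the maximand tends to $-\infty$ as $z\to0$. The last claim holds because $\Phi_\kappa(z)<\Phi_{1/n}(z)$ for $z<1$, while at $z=1$ the maximand is $0<R_0(\omega,n)$.
\end{proof}

As a first consequence, \eqref{eq:Roth} does not require linear recoverability.

\begin{theorem}
\label{thm:blackbox}
For $\delta\in(0,\theta)$ and $\omega\in(0,\theta]$, every all-disjoint $(\delta,n)$-LRC sequence has rate at most $R_0(\omega,n)+R_\opt(\delta,\omega)$.
\end{theorem}

\begin{proof}
Each code $C$ of the sequence lies in the product of its projections on the repair groups. These come from a finite family, and Proposition~\ref{prop:rd} applies to each with $\kappa=1/n$. Losing a factor polynomial in the length $N$, we may assume that for each $D\subseteq F^s$ in the family, all codewords have the same composition $P$ on the $\ell$ copies of $D$.

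By the type covering lemma \cite[Lemma~9.1]{CK}, the words in $D^\ell$ of composition $P$ are covered by $q^{\ell s\,r_P(\omega)+o(N)}$ balls of radius $\omega\ell s$. Taking products, some ball of radius $\omega N$ contains at least $|C|q^{-NR_0(\omega,n)-o(N)}$ codewords. By \cite[Lemma~11]{Roth}, codes of relative distance $\delta$ inside such balls have rate at most $R_\opt(\delta,\omega)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:bound} and~\ref{thm:strict}}
\label{sec:proofs}

By Lemma~\ref{lem:basic}, both $R_*(\cdot,n)$ and $R_2(\cdot,n)$ are nonincreasing, continuous on $(0,\theta]$, and zero at $\theta$. In addition, $R_*(\cdot,n)$ is convex.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
An all-disjoint LRC lies in the product of its projections on the repair groups, and each projection is a cluster of length at most $n$. Apply Proposition~\ref{prop:block} with all $\delta_D$ equal to some $\delta'<\delta$. This gives $R\le R_*(\delta',n)$. Now let $\delta'\uparrow\delta$.
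\end{proof}

Let
\[
J(\omega)=1-\sum_a\pi_\omega(a)^2=2\omega-\omega^2/\theta
\]
be the error probability of a constant channel under the prior $\pi_\omega$. This function increases from $0$ to $\theta$ on $[0,\theta]$. The next lemma shows that when Proposition~\ref{prop:rd} is tight, the divergence in \eqref{eq:product} is positive.

\begin{lemma}
\label{lem:equality}
Let $\omega\in(0,\theta)$ and $\pi=\pi_\omega$. Let $T$ be a stochastic matrix that commutes with the permutations of $F$ fixing $0$, and suppose that $\pi T=\pi$ and $\sum_a\pi(a)T(a,a)>1-J(\omega)$. Let $P$ be supported on a code $D\subseteq F^n$ with a chain of one pair. Then there is a pair $(X,Y)$ with $X\sim P$, $\E\,\dist(X,Y)=n\omega$, and
\[
I(X;Y)-\E\,\KL\bigl(P_YT^{\otimes n}\,\big\|\,\pi^{\otimes n}\bigr)<nR_0(\omega,n).
\]
\end{lemma}

\begin{proof}
This is clear if $r_P(\omega)<R_0(\omega,n)$. Otherwise, equality holds throughout \eqref{eq:chain} with $\kappa=1/n$, and $z$ attains the supremum in \eqref{eq:R0}. In particular, $z<1$. We show that the pair defined by \eqref{eq:test} has the required properties.

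Equality forces $Q'=Q$ and $Q^{\mathsf T}KQ=q^{-n\Phi_{1/n}(z)}$. By Lemma~\ref{lem:energy}, the code $D$ is MDS and $Q$ is uniform on it. For an MDS code, \eqref{eq:expand} gives
\begin{equation}
\label{eq:MDS}
\sum_{x\in D}Q(x)\zeta^{\dist(x,y)}=q^{-n\Phi_{1/n}(\zeta)}\qquad\text{for all }y\in D,\ \zeta\in(0,1].
\end{equation}
So $KQ$ is constant, and $Q'=Q$ reads $KP=KQ$. As $K$ is invertible, $P=Q$. The distribution of $(X,Y)$ is therefore proportional to $z^{\dist(x,y)}$ on $D\times D$. Differentiate \eqref{eq:MDS} at $\zeta=z$, and use the fact that $z$ is a stationary point in \eqref{eq:R0}. This gives $\E\,\dist(X,Y)=n\omega$, and then \eqref{eq:chain} gives $I(X;Y)=nR_0(\omega,n)$.

It remains to show that $P_yT^{\otimes n}\ne\pi^{\otimes n}$ for $y\in D$. Let $E\sim P_y$, and let $Z$ be obtained by passing each entry of $E$ through $T$ independently. The MDS code $D-y$ contains $0$. Its words that vanish outside the first two coordinates are $(a,\varphi(a),0,\dots,0)$, where $\varphi$ is a permutation of $F$ fixing $0$. Apply \eqref{eq:expand} to the last $n-2$ coordinates. A proper subset of these coordinates contributes the same amount for every value of the first two. Hence
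\begin{equation}
\label{eq:pair}
\Prob\{E_1=a,E_2=b\}=z^{\wt(a)+\wt(b)}\bigl(\alpha+\beta\,\mathbf 1[b=\varphi(a)]\bigr)
\end{equation}
for some $\alpha\ge0$ and $\beta>0$.

Let $f_0=\mathbf 1[\,\cdot=0]-(1-\omega)$, and let $\mathcal L$ be the space of functions on $F$ that vanish at $0$ and sum to zero. The assumptions on $T$ imply that $Tf_0=t_0f_0$ for some $t_0$, and that $T$ acts on $\mathcal L$ as a scalar $t_1$. If $T$ annihilated both $f_0$ and $\mathcal L$, all its rows would equal $\pi$, and $\sum_a\pi(a)T(a,a)$ would equal $1-J(\omega)$. So one of the following cases occurs.

Suppose that $t_0\ne0$. By \eqref{eq:pair}, the covariance of $f_0(E_1)$ and $f_0(E_2)$ is
\[
(\alpha+\beta)\bigl(\alpha(q-1)^2+\beta(q-1)\bigr)z^2-\alpha^2(q-1)^2z^2>0 .
\]
The covariance of $f_0(Z_1)$ and $f_0(Z_2)$ is $t_0^2$ times this number, so $Z_1$ and $Z_2$ are dependent.

Suppose instead that $q>2$ and $t_1\ne0$. Take a nonzero $f\in\mathcal L$, and let $f'=f\circ\varphi^{-1}\in\mathcal L$. By \eqref{eq:pair},
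\[
\E\{f(Z_1)f'(Z_2)\}=t_1^2\,\beta z^2\sum_af(a)^2>0,
\]
whereas this expectation is zero under $\pi^{\otimes n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Steps 1--3 show that $R_*(\delta,n)<R_2(\delta,n)$, and Step~4 passes to the envelope. Define $\omega_\delta\in(0,\theta)$ by $J(\omega_\delta)=\delta$. Then $U(\delta,\omega_\delta)=0$, so the infimum defining $R_2(\delta,n)$ may be restricted to $[\omega_\delta,\theta]$. By lower semicontinuity it is attained at some point $\omega$, which we fix.

\emph{Step 1: $\omega>\omega_\delta$.} Let $c=\omega_\delta(1-\omega_\delta)$. For small $t>0$, put $\omega'=\omega_\delta+ct/2$. Let $g=\sqrt{\pi_{\omega'}}$, and let $g'$ have the entry $\sqrt{\omega'}$ at $0$ and $-\sqrt{(1-\omega')/(q-1)}$ elsewhere. These vectors are orthonormal. Take
\[
M=\sqrt{1-t^2}\,gg^{\mathsf T}+t\,g'g'^{\mathsf T}.
\]
The diagonal of $M^2$ is $\pi_{\omega''}$ with $\omega''=\omega'+O(t^2)$, and $\mathsf S(M^2)=o(t)$. Since $J'\le2$,
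\[
\sum_{a\ne b}M_{ab}^2=1-\sum_aM_{aa}^2\le J(\omega')-2t\omega'(1-\omega')+O(t^2)\le\delta-ct+O(t^2).
\]
By Lemma~\ref{lem:pure}, $U(\delta,\omega'')=o(t)$. By convexity,
\[
R_0(\omega'',n)\le\frac{\theta-\omega''}{\theta-\omega_\delta}\,R_0(\omega_\delta,n),
\]
which is below $R_0(\omega_\delta,n)$ by an amount of order $t$. Thus $\omega_\delta$ is not a minimizer.

\emph{Step 2: the case $\omega<\theta$.} A cluster has $k/s\ge2/(2n-1)>1/n$ unless $(k,s)=(1,n)$. Lemma~\ref{lem:product} gives $\Psi(\delta,P)\le r_P(\omega)+U(\delta,\omega)$. By Proposition~\ref{prop:rd} with $\kappa=2/(2n-1)$, the supremum of $\Psi(\delta,P)$ over the clusters with $(k,s)\ne(1,n)$ is less than $R_2(\delta,n)$.

Only finitely many clusters remain. If $R_*(\delta,n)\ge R_2(\delta,n)$, one of them carries distributions $P^{(m)}\to P$ with $\liminf\Psi(\delta,P^{(m)})\ge R_2(\delta,n)$. Choose symmetric channels $V^{(m)}$ with $\Delta(\pi_\omega,V^{(m)})\le\delta$ and $I(\pi_\omega,V^{(m)})\to U(\delta,\omega)$. Along a subsequence, their $q\times q$ matrices $T^{(m)}$ converge to a matrix $T$. Step~1 gives $\delta<J(\omega)$, so by \eqref{eq:T} we may apply Lemma~\ref{lem:equality} to $P$ and $T$. Let $(X,Y)$ be the resulting pair.

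Feed $P^{(m)}$ into the channel $X\to Y$, extended arbitrarily outside the support of $P$. The expected distance is $n\omega+o(1)$. Since $0<\omega<\theta$, we can make it exactly $n\omega$ by mixing in, with weight $o(1)$, either the identity channel or an independent uniform output. The expression in parentheses in \eqref{eq:product} is continuous in $T$ and in the joint distribution of $(X,Y)$. Hence
\[
\limsup_{m\to\infty}\Psi(\delta,P^{(m)})<U(\delta,\omega)+R_0(\omega,n)=R_2(\delta,n),
\]
which is a contradiction.

\emph{Step 3: the case $\omega=\theta$.} Now $R_2(\delta,n)=U(\delta)$, the distribution $\pi$ is uniform, and $\Gamma$ contains all permutations of $F$. Let $V$ be symmetric with $\Delta(\pi,V)\le\delta$. Its matrix is $T=\varepsilon I+(1-\varepsilon)\Pi$, where $\Pi$ has all entries $1/q$, and \eqref{eq:T} gives $\varepsilon\in[1-\delta/\theta,1]$.

Let $X\sim P$ be supported on a cluster, let $Y$ be uniform and independent of $X$, and let $Z\sim PT^{\otimes s}$. The divergence in \eqref{eq:product} equals $s-H(Z)$. Apply the chain rule with the coordinates $p_1,\dots,p_k$ placed last and in this order:
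\begin{equation}
\label{eq:pivots}
s-H(Z)\ge\sum_{j\in[k]}\Bigl(1-H\bigl(Z_{p_j}\,\big|\,Z_{S_j\setminus\{p_j\}}\bigr)\Bigr).
\end{equation}
If the $j$th term were zero, the distribution of $Z_{S_j}$ would be invariant under averaging over coordinate $p_j$. The tensor power of $T$ is invertible and commutes with this averaging, so the same would hold for $X_{S_j}$. That is impossible, because $X_{p_j}$ is determined by the other entries of $X_{S_j}$.

Each term in \eqref{eq:pivots} is thus a positive continuous function of $\varepsilon$ and of the distribution of $X_{S_j}$. The latter ranges over a finite union of simplices, one for each function of at most $n-1$ variables. By compactness, every term is at least some $\gamma=\gamma(q,n,\delta)>0$. Since $k/s\ge1/n$, Lemma~\ref{lem:product} yields $R_*(\delta,n)\le U(\delta)-\gamma/n$.

\emph{Step 4: the envelope.} Redefine $R_*(0,n)$ and $R_2(0,n)$ as the limits from the right. This can only lower $R_{1,2}$. Both functions are now continuous on $[0,\theta]$, and $R_*\le R_2$, with strict inequality on $(0,\theta)$. By continuity,
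\[
R_{1,2}(\delta,n)=\tau R_2(a,n)+(1-\tau)R_2(b,n)
\]
for some $\tau\in[0,1]$ and $a\le b$ in $[0,\theta]$ with $\tau a+(1-\tau)b=\delta$. We cannot have $(a,b)=(0,\theta)$. Indeed, $R_2(0,n)>0$, and $R_2(b,n)=o(\theta-b)$ by \eqref{eq:flat}, so a slightly smaller $b$ would give a lower chord. Hence a point of positive weight lies in $(0,\theta)$, and
\[
R_*(\delta,n)\le\tau R_*(a,n)+(1-\tau)R_*(b,n)<R_{1,2}(\delta,n).\qedhere
\]
\end{proof}

\section{The case $q=2$ and $n=4$}
\label{sec:binary}

We now establish the all-disjoint values in Table~\ref{tab:main}. As in the proof of Theorem~\ref{thm:bound}, it is enough to bound $\Psi(\delta,P)$ when $P$ is supported on the projection $D$ of the code on one repair group. Such a $D$ has length $s\le4$, and no two of its words are at distance~$1$.

Suppose first that $s=4$ and all words of $D$ have the same parity. After a translation, $D$ lies in the even-weight code $\mathsf A\subseteq F^4$. For $u,v\in(0,1]$, consider the positive semidefinite $8\times8$ matrix
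\[
M_{xy}=\Omega^{-1/2}\,u^{(\wt(x)+\wt(y))/4}\,v^{\dist(x,y)/4},\qquad x,y\in\mathsf A,
\]
where
\[
\Omega=1+6u^2+u^4+12uv(1+u)^2+8u^2v^2
\]
ensures that $\Tr M^2=1$. Let $P'$ be the diagonal of $M^2$. Lemmas~\ref{lem:pure} and~\ref{lem:mask} give
\begin{equation}
\label{eq:explicit}
\Psi(\delta,P)\le\frac{3-H(P')+\mathsf S(M^2)}{4}
\qquad\text{for}\qquad
\delta\ge\delta(u,v)=\frac{6uv(1+u)^2+8u^2v^2}{\Omega}.
\end{equation}
On words of weight $0$, $2$, and $4$, the values of $\Omega P'$ are, respectively,
\[
1+6uv+u^2v^2,\qquad uv+u^2(1+4v+v^2)+u^3v,\qquad u^2v^2+6u^3v+u^4 .
\]
Put $b=\sqrt v$. The eigenvalues of $\Omega^{1/2}M$ are $u(1-v)$ with multiplicity three, $u(1-b)^2$ with multiplicity two, and the eigenvalues of
\[
\begin{pmatrix}
1&\sqrt{6uv}&uv\\
\sqrt{6uv}&u(1+4b+v)&u\sqrt{6uv}\\
uv&u\sqrt{6uv}&u^2
\end{pmatrix}.
\]
Table~\ref{tab:parameters} evaluates these formulas at four points. The parameters have not been fully optimized.

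\begin{table}[ht]
\centering
\caption{Parameters for \eqref{eq:explicit}. The fourth and last columns are rounded up.}
\label{tab:parameters}
\medskip
\begin{tabular}{ccccccc}
\hline\hline
$\delta$&$u$&$v$&$\delta(u,v)$&$H(P')$&$\mathsf S(M^2)$&Bound\\
\hline
0.07&0.03&0.4213&0.07000&0.6009&0.0270&0.6066\\
0.10&0.05&0.3740&0.09999&0.8465&0.0668&0.5551\\
0.15&0.10&0.3007&0.14997&1.3152&0.2071&0.4730\\
0.30&1&0.2214&0.30000&3&0.9190&0.2298\\
\hline\hline
\end{tabular}
\end{table}

In all other cases, $(\log|D|)/s\le2/3$. For $s\le3$ this follows from $|D|\le2^{s-1}$. Suppose that $s=4$ and both parities occur. One word excludes four of the eight words of the opposite parity, and two words of equal parity exclude at least six. Thus $|D|\le5$.

In these cases, Lemma~\ref{lem:basic} gives $\Psi(0,P)\le2/3$. Lemma~\ref{lem:product} and Remark~\ref{rem:LP} give $\Psi(0.4,P)\le U(0.4)<0.0815$. By convexity, at the four values of $\delta$ the quantity $\Psi(\delta,P)$ is at most $0.5643$, $0.5204$, $0.4473$, and $0.2278$. Each of these is below the corresponding bound in Table~\ref{tab:parameters}.

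\section{The general case}
\label{sec:general}

We split the coordinates into two parts. One consists of short blocks, to which the previous sections apply. On the other, the repair groups overlap so much that shortening, in the manner of~\cite{CM}, costs little.

\begin{lemma}
\label{lem:shorten}
Let $\Fam$ be a finite family of codes, let $m\ge1$ be real, and let $\delta\in(0,\theta)$. Suppose that each code $C$ in a sequence of relative distance at least $\delta$ has a set $L$ of coordinates with the following properties.
\begin{itemize}
\item[(i)] The projection of $C$ outside $L$ lies in a product of members of $\Fam$.
\item[(ii)] For each $\tau\in[0,1]$, some $L'\subseteq L$ has $|L'|=\tau|L|+O(1)$ and $\log|C_{L'}|\le(1-1/m)|L'|+O(1)$.
\end{itemize}
Then the rate of the sequence is at most $\max\{\psi(\delta),R_\CM(\delta,m)\}$, where $\psi(\delta)$ is the supremum of $\Psi(\delta,P)$ over the distributions $P$ on members of $\Fam$.
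\end{lemma}

\begin{proof}
Fix $\tau\in[0,1-\delta]$ and $\delta'\in(0,\delta)$, and let $C$ have length $N$. Keep the codewords that have the most frequent projection on $L'$, and delete $L'$. Distances are unchanged. The resulting code lies in a product of members of $\Fam$ and $|L|-|L'|$ copies of $F$.

Apply Proposition~\ref{prop:block} with $\delta_D=\delta'$ for the members of $\Fam$ and $\delta_D=\delta'/(1-\tau)$ for the copies of $F$. Then $\sum_D\ell_Ds_D\delta_D=\delta'N+O(1)$. Using the last claim of Lemma~\ref{lem:product}, we get
\[
\log|C|\le(N-|L|)\,\psi(\delta')+|L|\Bigl(\tau\Bigl(1-\frac1m\Bigr)+(1-\tau)U\Bigl(\frac{\delta'}{1-\tau}\Bigr)\Bigr)+o(N).
\]
The rate is at most the larger of the two coefficients. Let $\delta'\uparrow\delta$ and optimize over $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Select repair groups greedily, as in \cite{GHSY,PD}: while some coordinate $j$ is uncovered, select $(\G_j,j)$. This produces a chain whose sets cover $[N]$, and every sublist of it is also a chain. Call two selected sets adjacent if they intersect, and fix an integer $k_0\ge1$.

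A connected component with $k$ sets covers at most $k(n-1)+1$ coordinates, so the projection of the code on it is a cluster. The components with $k\le k_0$ give rise to finitely many clusters. Let $L$ be the union of the other components.

List the sets inside $L$ component by component, so that each set other than the first in its component meets an earlier one. The first $\ell$ sets come from at most $\ell/k_0+1$ components. Their union $L'$ therefore has size at most $\ell m+1$, where $m=n-1+1/k_0$. By \eqref{eq:count},
\[
\log|C_{L'}|\le|L'|-\ell\le(1-1/m)|L'|+1 .
\]
Since $|L'|$ grows in steps of at most $n$, Lemma~\ref{lem:shorten} applies and gives $R\le\max\{R_*(\delta,n),R_\CM(\delta,m)\}$. Letting $k_0\to\infty$ proves the bound.

The choice $\tau=1-\delta/\theta$ shows that $R_\CM(\delta,n-1)$ is at most the left-hand side of \eqref{eq:condition}. Theorem~\ref{thm:bound} and the Gilbert--Varshamov bound give $R_0(\delta,n)\le R_*(\delta,n)$. So \eqref{eq:condition} makes the second term redundant. The condition is trivial for $n=2$, and it holds for small $\delta$ by continuity. Finally, substitute $z=q^{-(n-1)/n}$ in \eqref{eq:R0}. Since $(1+(q-1)z)^n+(q-1)(1-z)^n\le(2^n+1)q\le3^nq$, we obtain
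\[
R_0(\delta,n)\ge\frac{n-1}{n}(1-\delta)-\log_q3 .
\]
This implies \eqref{eq:condition} when $1-\delta\ge n(n-1)\log_q3$.
\end{proof}

For numerical purposes it helps to avoid clusters that consist of several groups. This can be done at the price of a larger second term.

\begin{proposition}
\label{prop:half}
For $\delta\in(0,\theta)$, every $(\delta,n)$-LRC sequence has rate at most $\max\{\psi_n(\delta),R_\CM(\delta,n-\frac12)\}$. Here $\psi_n(\delta)$ is the supremum of $\Psi(\delta,P)$ over the distributions on $F^n$ whose support contains no two words at distance~$1$.
\end{proposition}

\begin{proof}
Start with $L=\emptyset$. Apply the following rules as long as possible, always preferring the first.
\begin{itemize}
\item[(a)] If some $j\notin L$ has $|\G_j\setminus L|\le n-1$, add $\G_j$ to $L$.
\item[(b)] If some $i,j\notin L$ have $\G_i\cap\G_j\ne\emptyset$ and $j\notin\G_i$, add $\G_i\cup\G_j$ to $L$.
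\end{itemize}
Rule (a) adds at most $n-1$ coordinates and extends a chain by the pair $(\G_j,j)$. Rule (b) adds at most $2n-1$ coordinates and extends it by the two pairs $(\G_i,i)$ and $(\G_j,j)$. By \eqref{eq:count}, the intermediate sets satisfy condition (ii) of Lemma~\ref{lem:shorten} with $m=n-\frac12$.

When the process stops, the group of each coordinate outside $L$ has size $n$ and avoids $L$. Also, for $i,j\notin L$, if $\G_i$ meets $\G_j$ then $j\in\G_i$. Let $i\notin L$, $j\in\G_i$, and $l\in\G_j$. Since $\G_l$ meets $\G_j$, we have $j\in\G_l$. Then $\G_i$ meets $\G_l$, so $l\in\G_i$. Thus $\G_j\subseteq\G_i$, and the two sets are equal because they have the same size.

The complement of $L$ is therefore partitioned into sets of size $n$, each of which repairs all its members. The projection of the code on such a set has no two words at distance~$1$. This gives condition~(i).
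\end{proof}

For $q=2$ and $n=4$, the value $\psi_4(\delta)$ was bounded in Section~\ref{sec:binary}. By Remark~\ref{rem:LP}, $U(0.36)\le h(0.02)<0.14145$. Taking $\tau=1-\delta/0.36$, for $\delta\le0.36$, gives
\[
R_\CM\Bigl(\delta,\frac72\Bigr)\le\frac57\Bigl(1-\frac{\delta}{0.36}\Bigr)+\frac{\delta}{0.36}\cdot0.14145 .
\]
At $\delta=0.07$, $0.10$, $0.15$, and $0.30$, the right-hand side is below $0.6030$, $0.5552$, $0.4757$, and $0.2370$. Together with Table~\ref{tab:parameters}, this proves the last column of Table~\ref{tab:main}.

\appendix
\section{Proof of Proposition~\ref{prop:block}}

We follow the proof of \cite[Theorem~1]{AG}. For the strong converse we use the typical-subspace argument of Winter~\cite{Winter}.

If the proposition fails, then for some $\varepsilon>0$ there are codes, with $N\to\infty$, whose logarithmic size exceeds $\sum_D\ell_Ds_Du_D+2\varepsilon N$. Losing a polynomial factor, pass to subcodes $C'$ in which, for each $D$, all words have the same composition $P_D$ on the copies of $D$. (If $\ell_D=0$, choose $P_D$ arbitrarily.) Along a subsequence, each $P_D$ converges to a limit $P_D^\infty$. Fix channels $W^D$ with
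\[
\Delta(P_D^\infty,W^D)\le s_D\delta_D,\qquad I(P_D^\infty,W^D)\le s_D(u_D+\varepsilon).
\]
By (E4) and the continuity of $I$, the same bounds hold for $P_D$ up to $o(1)$.

Let $X$ be uniform on $C'$, and send each block through its channel. Write $W_x$ for the resulting product state. Let $(\Lambda_x)_{x\in C'}$ be the PGM for $X$, with outcome $\hat X\in C'$. The distributions of the blocks of type $D$ average to $P_D$. By (E3), (E1), and the concavity of $\Delta$,
\[
\E\,\dist(X,\hat X)\le\sum_D\ell_D\,\Delta(P_D,W^D)\le\sum_D\ell_Ds_D\delta_D+o(N).
\]
We may assume that $|C'|\ge2$. Its minimum distance $d$ then satisfies $\sum_D\ell_Ds_D\delta_D+\eta N\le d\le N$. By Markov's inequality,
\begin{equation}
\label{eq:success}
\Prob\{\hat X=X\}\ge\eta-o(1).
\end{equation}

Let $\bar W^D=\sum_aP_D(a)W^D_a$, and let $\bar W$ be the product of these states over all blocks. Because the compositions are constant, the numbers $H_1=-\Tr(W_x\log\bar W)$ and $H_2=\mathsf S(W_x)$ do not depend on $x\in C'$, and
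\[
H_1-H_2=\sum_D\ell_D\,I(P_D,W^D).
\]
Let $\Pi$ be the spectral projector of $\bar W$ for the eigenvalues at least $q^{-H_1-N^{2/3}}$. Then $\Tr\Pi\le q^{H_1+N^{2/3}}$. Let $\Pi_x$ be the spectral projector of $W_x$ for the eigenvalues at most $q^{-H_2+N^{2/3}}$.

In the state $W_x$, the observables $-\log\bar W$ and $-\log W_x$ are sums of independent terms, one for each block, and their means are $H_1$ and $H_2$. Their variances are $O(N)$, because the second moments of the terms add up to at most $N$ quantities of the form $\Tr(\sigma\log^2\sigma)$, each for a state $\sigma$ of bounded dimension. By Chebyshev's inequality, $\Tr(W_x\Pi)$ and $\Tr(W_x\Pi_x)$ tend to $1$, uniformly in $x$.

The gentle measurement lemma \cite{Winter,Wilde} states that $\|W_x-\Pi W_x\Pi\|_1\le2\sqrt{1-\Tr(W_x\Pi)}$. Therefore
\[
\Tr(\Lambda_xW_x)\le\Tr(\Lambda_x\Pi\,\Pi_xW_x\,\Pi)+o(1)\le q^{-H_2+N^{2/3}}\Tr(\Lambda_x\Pi)+o(1).
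\]
Averaging over $x$ and using $\sum_x\Lambda_x\le I$, we get
\[
\Prob\{\hat X=X\}\le\frac{q^{H_1-H_2+2N^{2/3}}}{|C'|}+o(1).
\]
With \eqref{eq:success}, this gives $\log|C'|\le\sum_D\ell_Ds_Du_D+\varepsilon N+o(N)$, a contradiction.\qed

\end{document}
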